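\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf The Exact Almost-Sure Rate of Online and Distributed\\ Mean Estimation with Entirely Corrupted Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best almost-sure rate at which an agent in a network can estimate a mean when an adversary controls the data and messages of other agents. Suppose the agent collects data and can reach $h$ data streams without passing through a corrupted agent. An oracle that knows these streams has the error envelope $\sigma\sqrt{2\ln\ln t/(ht)}$. We give an algorithm that attains this envelope, including its constant, with probability one. It works on every graph and for any number of corrupted agents, assumes only a finite variance $\sigma^2$, and knows neither $h$ nor $\sigma$. Thus $f$ corrupted agents out of $m$ can leave $m-f$ effective streams, where rules based on current averages are limited to $m-2f$. If the adversary also sees future samples, adapting to $h$ has a cost, which we determine exactly. The results extend to agents that collect no data whenever consistent estimation is possible.
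\end{abstract}

\section{Introduction}
Agents that observe the same random quantity can estimate its mean faster by sharing their data. The law of the iterated logarithm measures this gain along a sample path. One stream of variance $\sigma^2$ has the asymptotic error envelope $\sigma\psi_t$, where
\[\psi_t=\sqrt{2\ln\ln t/t},\]
and pooling $h$ streams divides the envelope by $\sqrt h$.

Sharing also exposes an agent to corruption. Yao and Sundaram \cite{yao} adapt the trimmed mean of \cite{lugosi} to online and distributed estimation when a small fraction of each stream is corrupted, and they prove almost-sure error bounds. They leave open the cases in which some streams are entirely corrupted and in which agents observe only some coordinates. Resilient consensus and hypothesis testing tolerate entirely corrupted agents under redundancy conditions on the graph \cite{leblanc,mitra}. For attacks on measurements, \cite{chen} proves almost-sure rates that are polynomially slower than $t^{-1/2}$. Other methods validate the computation \cite{bakshi} or assign reputations \cite{huang}. With trusted local data, one can tolerate any number of attackers and do no worse than learning alone \cite{li}, and a server can attain order-optimal rates at a fixed sample size \cite{liu}.

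Known lower bounds suggest that corrupted agents cost more than the loss of their own data. If $f$ of $m$ agents are corrupted, the minimax error at time $t$ contains a term of order $f/(m\sqrt t)$ \cite{yin}; see \cite{tu} for improvements in efficiency. For identical Gaussian sensors, the best worst-case error exponent is that of $m-2f$ sensors \cite{ren}. In effect, each corrupted agent cancels a regular one.

These bounds let the attack depend on the time at which the error is measured. We show that the loss disappears from the almost-sure rate. A report that causes a large error is contradicted by later data, and an estimator that remembers this can keep the attack from succeeding infinitely often.

\subsubsection*{Contributions}
Let $L_i=\limsup_{t\to\infty}|\hat\mu_{i,t}-\mu|/(\sigma\psi_t)$ be the normalized error of agent $i$, and let $h$ count the streams it can reach through regular agents.

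First, we achieve $L_i\le h^{-1/2}$ almost surely against every adversary that sees the past and present (Theorem \ref{thm:online}). This is optimal on every graph. To our knowledge, it is the first result giving the optimal almost-sure constant with entirely corrupted agents.

Second, we treat an adversary that inspects all samples, including future ones. For every $\kappa\ge0$ we achieve
\begin{equation}\label{eq:trade}
L_i\le h^{-1/2}+|h^{-1/2}-\kappa|
\end{equation}
(Theorem \ref{thm:clair}). Conversely, every algorithm has a $\kappa$ for which it cannot improve on \eqref{eq:trade} for any corrupted set (Theorem \ref{thm:lower}). The designer must guess the oracle constant and pays exactly the error of the guess.

Third, when the noise law is known, any prescribed probability-one property of clean data can be enforced on the streams that the agent eventually uses (Theorem \ref{thm:transfer}). We also give a finite-time guarantee (Theorem \ref{thm:finite}).

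Our tools have classical origins. Keeping a hypothesis until it is refuted is identification in the limit \cite{gold}, used in statistics in \cite{cover,dembo} and related to dispute control in secure computation \cite{dispute}. Running intersections of intervals come from confidence sequences \cite{darling,howard}, and fusion by intersection from \cite{lepski,marzullo}. The main new step is Lemma \ref{lem:pair}, which exploits the adversary's ignorance of future noise.

\section{Problem Formulation}
\subsection{Data and Corruption Model}
Let $X$ be a real random variable with unknown mean $\mu$ and unknown variance $\sigma^2\in(0,\infty)$. The agents are $\mathcal V=\{1,\ldots,m\}$, and a known subset $\mathcal O$ are \emph{observers}. At each time $t\ge1$, observer $o$ receives an independent copy $x_{o,t}$ of $X$. The running mean of these clean samples is $\bar x_{o,t}$. For vector data with partially observing agents, our algorithms run once per coordinate, with $\mathcal O$ the set of agents that see it.

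The adversary corrupts a set $\mathcal B$ from a known family $\mathfrak B$. It may replace the data of these agents and send arbitrary messages on their links. The other agents are \emph{regular} and are never corrupted. The adversary knows the algorithm and the law of $X$, and is of one of two types.
\begin{itemize}
\item A \emph{clairvoyant} adversary sees all samples, including future ones, before it acts.
\item An \emph{online} adversary sees everything that has happened so far. Formally, samples and messages are adapted to a filtration $(\mathcal F_t)$, and the clean samples after time $t$ are independent of $\mathcal F_t$.
\end{itemize}

\subsection{Network Model}
The agents communicate over a known, connected, undirected graph $\mathcal G$. Each time step has $m$ rounds of messages, each a finite list of real numbers. A receiver knows only the link on which a message arrives, and a missing number is read as zero. Algorithms are deterministic.

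Every regular agent runs its own copy of our algorithms, so we fix one such agent $i$ and delete from $\mathfrak B$ the sets containing it. Let $\mathcal H$ be the component of $i$ in $\mathcal G-\mathcal B$, and let $h=|\mathcal H\cap\mathcal O|$.

\begin{assumption}\label{ass}
For all $\mathcal B,\mathcal B'\in\mathfrak B$, some path from $i$ to an observer avoids $\mathcal B\cup\mathcal B'$.
\end{assumption}

If $i$ is an observer, the assumption holds for every graph and every $\mathfrak B$. Otherwise it is necessary for consistency, by the standard simulation argument \cite{flm}. Indeed, suppose the component of $i$ in $\mathcal G-(\mathcal B\cup\mathcal B')$ has no observer. Connect it through $\mathcal B'\setminus\mathcal B$ to a copy of the remaining agents outside $\mathcal B$, whose data have mean $\mu$. Connect it through $\mathcal B\setminus\mathcal B'$ to a copy of the remaining agents outside $\mathcal B'$, whose data have mean $\mu'\ne\mu$. Leave all missing links silent. The resulting view of $i$ is possible under both $(\mathcal B,\mu)$ and $(\mathcal B',\mu')$.

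All upper bounds below use Assumption \ref{ass}. The objective is to make $L_i$ as small as possible with probability one. Agents with finite $L_i$ reach asymptotic consensus on $\mu$.

\section{Auditing Past Reports}\label{sec:audit}
This section sets up the tools shared by both algorithms. We start with the classical laws of the iterated logarithm. Let $\mathcal K$ be the set of absolutely continuous $g:[0,1]\to\mathbb R$ with $g(0)=0$ and $\int_0^1 (g')^2\le1$.

\begin{lemma}[\cite{hartman,strassen}]\label{lem:lil}
Let $W_t$ be the partial sums of i.i.d.\ variables with mean $0$ and variance $1$. Almost surely, $\limsup_t|W_t|/(t\psi_t)=1$ and
\[\inf_{g\in\mathcal K}\ \max_{0\le s\le t}\Big|\frac{W_s}{t\psi_t}-g(s/t)\Big|\to0 .\]
\end{lemma}

A \emph{committee} is a connected set $S\ni i$ that contains an observer. Its \emph{size} is $k(S)=|S\cap\mathcal O|$. In particular, $\mathcal H$ is a committee of size $h$. At each time, the observers' running means are summed toward $i$ along a fixed spanning tree of $S$. Dividing by $k(S)$ gives the \emph{report} $z_{S,t}$. If $S$ avoids $\mathcal B$, then $t(z_{S,t}-\mu)$ equals
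\[W_{S,t}=\frac1{k(S)}\sum_{o\in S\cap\mathcal O}\ \sum_{s\le t}(x_{o,s}-\mu),\]
a random walk with step variance $\sigma^2/k(S)$. Otherwise the report is arbitrary. There are finitely many committees, so Lemma \ref{lem:lil} applies to all these walks on one event of probability one, however $\mathcal B$ is chosen.

The agent also needs a rough estimate $a_t$ and a unit of length $u_t$.

\begin{lemma}\label{lem:anchor}
Agent $i$ can compute $a_t$ and $u_t$ such that
\[|a_t-\mu|\le3\max_{o\in\mathcal O}|\bar x_{o,t}-\mu|,\]
the sequence $\lambda_t=\sqrt t\,u_t$ is nondecreasing and at least $1$, and $u_t/(\sigma\psi_t)\to1$ almost surely.
\end{lemma}
\begin{proof}
An observer uses its own running mean $a_t$ and empirical standard deviation $\hat\sigma_t$. Otherwise, every observer sends its running mean to $i$ along every simple path. Agent $i$ selects $\mathcal B'\in\mathfrak B$ to minimize the range of the values received on paths avoiding $\mathcal B'$, and lets $a_t$ be one of those values. If all clean running means are within $e$ of $\mu$, this range is at most $2e$, since $\mathcal B$ is a candidate. By Assumption \ref{ass}, one of the values is genuine. Hence $|a_t-\mu|\le3e$. The same rule for standard deviations gives $\hat\sigma_t\to\sigma$. In both cases, take $\lambda_t=\max\{1,\max_{3\le s\le t}\hat\sigma_s\sqrt{2\ln\ln s}\}$.
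\end{proof}

Reports are checked in \emph{trials}, numbered in order of starting time. Trial $j$ has a committee $S_j$, a slack $\epsilon_j\in(0,1]$, and a starting time $\tau_j$. Write $r_j=k(S_j)^{-1/2}$. At each time $t\ge\tau_j$, the reports of $S_j$ determine a closed, possibly empty interval $I_{j,t}$, called the \emph{claim}. The \emph{record} of the trial is
\[J_{j,t}=\bigcap_{s=\tau_j}^t\Big(I_{j,s}\cap[a_s-s^{-1/3},a_s+s^{-1/3}]\Big).\]
The trial is \emph{running} while its record is nonempty, and then it ends. For a running trial $j$, let $P_{j,t}$ be the intersection of the records of all running trials $l\le j$.

\begin{lemma}\label{lem:audit}
If $a_t\to\mu$ and trial $j$ never ends, then $\mu\in P_{j,t}$ for all large $t$.
\end{lemma}
\begin{proof}
After some time, the only running trials $l\le j$ are those that never end. The records of such a trial are nested, nonempty and compact, so they share a point $\nu$. Since $|\nu-a_s|\le s^{-1/3}$ for all large $s$, we have $\nu=\mu$.
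\end{proof}

The lemma holds even if the surviving committees contain corrupted agents. A trial can survive only if all its claims are true.

To form an estimate, we assign compact sets $A_j$ and tolerances $c_j$ to finitely many running trials and output
\begin{equation}\label{eq:out}
\hat\mu_{i,t}=\max_{j:\,A_j\ne\emptyset}\big(\max A_j-c_ju_t\big).
\end{equation}
If no $A_j$ is nonempty, we output $a_t$.

\begin{lemma}\label{lem:fuse}
Suppose that for all $j\le l$, $\nu\in A_j$ and $\nu'\in A_l$,
\begin{equation}\label{eq:pair}
|\nu-\nu'|\le(c_j+c_l)u_t .
\end{equation}
Then $|\hat\mu_{i,t}-\nu|\le c_ju_t$ for every $j$ and every $\nu\in A_j$.
\end{lemma}
\begin{proof}
By definition, $\hat\mu_{i,t}\ge\nu-c_ju_t$. Also, $\hat\mu_{i,t}=\nu'-c_lu_t$ for some $l$ and $\nu'\in A_l$, and this is at most $\nu+c_ju_t$.
\end{proof}

\section{Online and Distributed Robust Mean Estimation}
We present two algorithms. The first stores little and withstands a clairvoyant adversary, but takes a target rate as input. The second stores past reports and needs no target.

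\subsection{Fixed Target Rate}
Algorithm \ref{alg:1} keeps one \emph{track} for each committee size and each slack. A track runs one trial at a time and moves to another committee when that trial ends. The claims are
\begin{equation}\label{eq:claim1}
I_{j,t}=\{\nu:|\nu-z_{S_j,t}|\le(r_j+\epsilon_j)u_t\}.
\end{equation}

\begin{algorithm}[ht]
\KwIn{$\kappa\ge0$, integers $3\le b_1<b_2<\cdots$}
\For{$t=3,4,\ldots$}{
Collect the reports and compute $a_t,u_t$\\
If $t=b_n$, open the tracks $(k,n)$, $1\le k\le|\mathcal O|$\\
\For{each open track $(k,n)$ with no running trial}{
Start a trial with slack $1/n$ on the next committee of size $k$, in cyclic order}
Update the records using \eqref{eq:claim1}\\
Output \eqref{eq:out} with $A_j=P_{j,t}$ and $c_j=r_j+|r_j-\kappa|+2\epsilon_j$
}
\caption{Audited Mean Estimation, Fixed Target}
\label{alg:1}
\end{algorithm}

\begin{theorem}\label{thm:clair}
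Against every clairvoyant adversary, Algorithm \ref{alg:1} satisfies $L_i\le h^{-1/2}+|h^{-1/2}-\kappa|$ almost surely.
\end{theorem}
\begin{proof}
For $j\le l$, both $A_j$ and $A_l$ lie in $I_{j,t}$, which has length $2(r_j+\epsilon_j)u_t$. Since $c_j\ge2r_j-\kappa+2\epsilon_j$ and $c_l\ge\kappa$, condition \eqref{eq:pair} holds.

Fix $n$. By Lemmas \ref{lem:lil} and \ref{lem:anchor}, for all large $t$,
\[|z_{\mathcal H,t}-\mu|\le(h^{-1/2}+1/n)u_t,\qquad |a_t-\mu|\le t^{-1/3}.\]
A trial on $\mathcal H$ with slack $1/n$ therefore never ends if it starts late enough. If every trial of track $(h,n)$ ended, the track would try $\mathcal H$ at arbitrarily late times. Hence some trial $j$ of this track never ends. Lemmas \ref{lem:audit} and \ref{lem:fuse} give $|\hat\mu_{i,t}-\mu|\le c_ju_t$ for all large $t$. Thus $L_i\le h^{-1/2}+|h^{-1/2}-\kappa|+2/n$ for every $n$.
\end{proof}

\begin{corollary}
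With $\kappa=0$, Algorithm \ref{alg:1} achieves $L_i\le2h^{-1/2}$. If all agents are observers, at most $f<m$ are corrupted, and the regular agents remain connected, then $\kappa=(m-f)^{-1/2}$ gives $L_i\le(m-f)^{-1/2}$.
\end{corollary}

Each track stores a committee, an interval and a rank, and the number of tracks may grow arbitrarily slowly. The algorithm may also be run only at the times $t=n^2$. The fixed number of messages needed for one update can then be spread over the following interval, while the previous estimate is held. Because $\psi_{(n+2)^2}/\psi_{n^2}\to1$, Theorem \ref{thm:clair} remains true with one number per link per time step.

\subsection{Adaptive Target Rate}
We now remove the second term of \eqref{eq:trade} against an online adversary. The first time that a trial becomes clearly false is a stopping time. If trials are started rarely, the clean noise just after these times is negligible compared with $\psi_t$. We can therefore discard a candidate mean that requires both a false claim by one committee and a large subsequent fluctuation in another.

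Fix a sequence $(S_j,\epsilon_j)$ in which each pair $(S,1/n)$ appears infinitely often, and let $\tau_j=\lceil\exp\exp(j^2)\rceil$. A running trial is \emph{mature} at time $t$ if $\tau_j\le\sqrt t$. Put $Z_{j,s}(\nu)=s(z_{S_j,s}-\nu)$, with $Z_{j,0}=0$. The claim $I_{j,t}$ consists of all $\nu$ such that, for every $0\le s\le t$,
\begin{equation}\label{eq:claim2}
\frac{Z_{j,s}(\nu)^2}{s+\epsilon_jt}+\frac{(Z_{j,t}(\nu)-Z_{j,s}(\nu))^2}{t-s+\epsilon_jt}\le r_j^2\,t\,u_t^2 .
\end{equation}
The left side is a convex quadratic in $\nu$, so the claim is a closed interval. Taking $s=t$ bounds its length by
\begin{equation}\label{eq:length}
2r_j\sqrt{1+\epsilon_j}\,u_t\le(2r_j+\epsilon_j)u_t\le3u_t .
\end{equation}

For a mature trial $j$, let $A_j$ be the set of $\nu\in P_{j,t}$ with the following property. For every mature $l>j$ with $J_{l,t}\cap J_{j,t}\ne\emptyset$, there is an integer $s\in[\tau_l,t]$ such that
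\begin{align}
\dist(\nu,J_{l,s})&\le\epsilon_ju_s,\label{eq:E1}\\
|Z_{j,t}(\nu)-Z_{j,s}(\nu)|&\le\epsilon_j\,t\,u_t.\label{eq:E2}
\end{align}
In words, if $\nu$ is the mean, then trial $l$ was nearly correct at time $s$, and the noise of trial $j$ has been small since then. Each $A_j$ is a finite union of compact intervals.

\begin{algorithm}[ht]
\For{$t=3,4,\ldots$}{
Collect and store the reports, and compute $a_t,u_t$\\
If $t=\tau_j$, start trial $j$\\
Update the records using \eqref{eq:claim2}\\
Compute $A_j$ for each mature trial from \eqref{eq:E1}, \eqref{eq:E2}\\
Output \eqref{eq:out} over the mature trials, with $c_j=r_j+6\sqrt{\epsilon_j}$
}
\caption{Audited Mean Estimation, Adaptive Target}
\label{alg:2}
\end{algorithm}

\begin{theorem}\label{thm:online}
Against every online adversary, Algorithm \ref{alg:2} satisfies
\[\limsup_{t\to\infty}\frac{|\hat\mu_{i,t}-\mu|}{\sqrt{2\ln\ln t/t}}\le\frac{\sigma}{\sqrt h}\quad\text{almost surely.}\]
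\end{theorem}

The proof rests on the following deterministic fact.

\begin{lemma}\label{lem:pair}
For arbitrary reports, the sets and tolerances of Algorithm \ref{alg:2} satisfy \eqref{eq:pair}.
\end{lemma}
\begin{proof}
The case $j=l$ follows from \eqref{eq:length}. Let $j<l$, $\nu\in A_j$ and $\nu'\in A_l$. Then $\nu'\in J_{l,t}\cap J_{j,t}$, so some $s$ satisfies \eqref{eq:E1} and \eqref{eq:E2}. Write $r=r_j$, $\epsilon=\epsilon_j$, $v=s/t$, and
\[\Delta=\frac{\nu'-\nu}{u_t},\quad p=\frac{Z_{j,s}(\nu)}{tu_t},\quad q=\frac{Z_{j,t}(\nu)-Z_{j,s}(\nu)}{tu_t}.\]
Both points lie in $I_{j,t}$, so $|\Delta|\le3$, and \eqref{eq:E2} gives $|q|\le\epsilon$.

Set $\rho=r_l+(\epsilon_l+\epsilon)/2$. Since $\nu'\in J_{l,s}$, inequalities \eqref{eq:length} and \eqref{eq:E1} give $|\nu'-\nu|\le2\rho u_s$. As $\sqrt s\,u_s\le\sqrt t\,u_t$, it follows that $|\Delta|\sqrt v\le2\rho$.

Applying \eqref{eq:claim2} to $\nu$ shows that $w=|p|/\sqrt{v+\epsilon}$ is at most $r$. Applying it to $\nu'$ gives
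\[r^2\ge\frac{(p-\Delta v)^2}{v+\epsilon}+\frac{(q-\Delta(1-v))^2}{1-v+\epsilon}.\]
We expand the squares and use $y^2/(y+\epsilon)\ge y-\epsilon$ for $y\ge0$. The first fraction is at least $w^2-4w\rho+\Delta^2(v-\epsilon)$. The second is at least $\Delta^2(1-v-\epsilon)-2\epsilon|\Delta|$. Consequently,
\begin{align*}
\Delta^2&\le r^2+2w\rho+(2w\rho-w^2)+24\epsilon\\
&\le(r+\rho)^2+24\epsilon .
\end{align*}
Hence $|\Delta|\le r+\rho+5\sqrt\epsilon\le c_j+c_l$.
\end{proof}

We now prove Theorem \ref{thm:online}.

\begin{proof}
Fix $\epsilon=1/n$. We find a trial $j$ with committee $\mathcal H$ and slack $\epsilon$ such that $\mu\in A_j$ for all large $t$. Lemmas \ref{lem:fuse} and \ref{lem:pair} then give $L_i\le h^{-1/2}+6\sqrt\epsilon$, which suffices because $n$ is arbitrary.

\emph{Step 1: a trial on $\mathcal H$ survives.} For $g\in\mathcal K$ and $v\in[0,1]$, the Cauchy--Schwarz inequality gives
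\[\frac{g(v)^2}{v+\epsilon}+\frac{(g(1)-g(v))^2}{1-v+\epsilon}\le\frac1{1+\epsilon}<1 .\]
By Lemmas \ref{lem:lil} and \ref{lem:anchor}, for all large $t$ the point $\mu$ satisfies all the inequalities \eqref{eq:claim2} for $(\mathcal H,\epsilon)$, and $|a_t-\mu|\le t^{-1/3}$. This pair is tried infinitely often, so one of its trials $j$ never ends. For all large $t$ it is mature, and $\mu\in P_{j,t}$ by Lemma \ref{lem:audit}.

\emph{Step 2: the noise after a false claim is small.} For every trial $l$, define the stopping time
\[T_l=\inf\{s\ge\tau_l:\dist(\mu,J_{l,s})>\epsilon u_s\},\]
where the distance to the empty set is infinite. Let $\theta=10/\epsilon^2$. Let $G_l$ be the event that $T_l<\infty$ and, for some committee $S$,
\[\max_{T_l\le t\le\theta T_l}|W_{S,t}-W_{S,T_l}|>\frac{\epsilon\sigma}2\sqrt{T_l\ln\ln T_l}.\]
Because the adversary is online, on $\{T_l<\infty\}$ the later clean samples are i.i.d.\ and independent of $\mathcal F_{T_l}$. Kolmogorov's maximal inequality and $\ln\ln T_l\ge l^2$ yield $\mathbb P(G_l)\le2^{m+2}\theta/(\epsilon^2l^2)$. By the Borel--Cantelli lemma, only finitely many $G_l$ occur. Finite variance also gives $\max_{s\le t}|W_{S,s}-W_{S,s-1}|=o(\sqrt t)$ almost surely, for every $S$.

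\emph{Step 3: $\mu$ belongs to $A_j$.} Let $t$ be large; none of the thresholds below depends on $l$. Let $l>j$ be mature with $J_{l,t}\cap J_{j,t}\neq\emptyset$. If $T_l>t$, then $s=t$ satisfies \eqref{eq:E1} and \eqref{eq:E2} for $\nu=\mu$.

Suppose instead that $T=T_l\le t$. Since $\mu\in J_{j,t}$, inequality \eqref{eq:length} gives
\[\epsilon u_T<\dist(\mu,J_{l,T})\le\dist(\mu,J_{l,t})\le3u_t,\]
so $t/T<9\lambda_t^2/(\epsilon^2\lambda_T^2)$. As $\lambda_T\ge1$ and $\lambda_t^2\sim2\sigma^2\ln\ln t$, this first implies $T>\sqrt t+1$. Then $\lambda_T\ge\lambda_{\lceil\sqrt t\rceil}\sim\lambda_t$, and the same inequality implies $t\le\theta T$. Moreover, $G_l$ does not occur, since $T>\sqrt t$ exceeds the finitely many stopping times whose events do occur.

Take $s=T-1$. Maturity gives $s\ge\tau_l$, so \eqref{eq:E1} holds by the definition of $T$. Finally,
\[|W_{\mathcal H,t}-W_{\mathcal H,s}|\le\frac{\epsilon\sigma}2\sqrt{t\ln\ln t}+o(\sqrt t)\le\epsilon\,t\,u_t ,\]
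which is \eqref{eq:E2}. Thus $\mu\in A_j$.
\end{proof}

Both theorems also tolerate sparse corruption of the regular streams. Suppose $\mathbb E|X|^\alpha<\infty$ for a known $\alpha>2$, and $O(t^{1/2-1/\alpha})$ of the first $t$ samples of each regular stream are replaced. Let each observer trim its $t$th sample to $[-t^{1/\alpha},t^{1/\alpha}]$. Almost surely, only finitely many clean samples are trimmed. The partial sums then change by $O(\sqrt t)=o(t\psi_t)$ and the sums of squares by $o(t)$, which does not affect the proofs.

\section{Other Sample-Path Guarantees}
Auditing can enforce much more than an error envelope. In the next result, committees forward individual samples, and $y_S\in\mathbb R^{k(S)\times\mathbb N}$ denotes the array received from $S$. The proofs for this section are in the Appendix.

\begin{theorem}\label{thm:transfer}
Suppose the law of $X-\mu$ and an integer $1\le k_0\le h$ are known, and let $\delta\in(0,1)$. For each $k$, let $E_k\subseteq\mathbb R^{k\times\mathbb N}$ be any Borel set that has probability one for i.i.d.\ entries distributed as $X-\mu$. Agent $i$ can select a committee at each time so that, against every clairvoyant adversary:
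\begin{enumerate}
\item almost surely, the selection settles on a committee $S$ with $k(S)\ge k_0$ and $y_S-\mu\in E_{k(S)}$;
\item with probability at least $1-\delta$, also $k(S)\ge h$.
\end{enumerate}
\end{theorem}

For example, the selected streams can be made to obey the functional law of the iterated logarithm, together with any countable list of almost-sure convergence results for fault-free algorithms.

The adversary may behave correctly for an arbitrarily long time before attacking, so the bounds above do not take effect at a uniform time. The number of successful attacks can nevertheless be bounded, by the halving argument \cite{littlestone}. Let $b(\cdot)$ be a known boundary such that, with probability at least $1-\delta$, the mean of the first $n$ of a sequence of independent copies of $X$ is within $b(n)$ of $\mu$ for all $n$. Such boundaries are given in \cite{howard}.

\begin{theorem}\label{thm:finite}
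Let $i$ be an observer, let $1\le k\le h$ be known, and let $\mathcal B$ be chosen before the data are drawn. There is an estimator with the following property, even if the corrupted messages depend on future samples. With probability at least $1-2\delta$, for every integer $\theta\ge2$,
\[|\hat\mu_{i,t}-\mu|\le b(kt)+2b(\theta t)\]
at all times $t$ outside at most $m-1$ intervals of the form $[s,\theta s)$.
\end{theorem}

For $k=h$, the first term is the oracle's confidence radius.

\section{Lower Bounds}
We now show that Theorems \ref{thm:clair} and \ref{thm:online} are exact, and that they need both a memory of past reports and a fixed corrupted set. Let $X\sim N(\mu,1)$. An algorithm \emph{guarantees} $c$ against a class of attacks if $L_i\le c$ almost surely for every $\mu$ and every attack in the class.

\begin{theorem}\label{thm:lower}
The following hold for every connected graph and every algorithm.
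\begin{enumerate}
\item If the agents in $\mathcal B$ stay silent, then $L_i\ge h^{-1/2}$ almost surely, for almost every $\mu$.
\item Let $\kappa\in[0,\infty]$ be the least value guaranteed when there is no attack. For every $\mathcal B$, no value below $h^{-1/2}+|h^{-1/2}-\kappa|$ is guaranteed against clairvoyant attacks on $\mathcal B$.
\item Let $\mathcal O=\mathcal V$ and $k=\max\{m-2f,1\}$. Suppose the adversary alters only data, of at most $f$ agents other than $i$ at a time. No value below $k^{-1/2}$ is guaranteed in either of these cases:
\begin{enumerate}
\item the corrupted set is fixed, the adversary is online, and $\hat\mu_{i,t}$ depends only on $t$ and the $m$ current running means;
\item the adversary is clairvoyant and may change the corrupted set infinitely often, however rarely.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in the Appendix. For $2f<m$, the bound in part 3(a) is attained by discarding the $f$ largest and $f$ smallest running means and averaging the rest. Indeed, this average lies between two averages of $m-2f$ regular running means, and Lemma \ref{lem:lil} applies to each such subset. For $2f\ge m-1$, no rule based on current running means improves on learning alone, whereas our algorithms retain the full factor $\sqrt h$.

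Part 2 separates the two adversaries. If all agents are observers, an algorithm that is efficient without attacks has $\kappa=m^{-1/2}$. Against a clairvoyant adversary its best guarantee is then $2h^{-1/2}-m^{-1/2}$, compared with $h^{-1/2}$ against an online one. By Theorem \ref{thm:transfer}, this cost vanishes for known noise laws if any positive failure probability is allowed.

\section{Conclusions and Future Works}
We determined the optimal almost-sure error of online mean estimation in a network with entirely corrupted agents. Whenever consistency is possible, the topology enters only through the number of regular observers that an agent can reach. An online adversary can do no more harm to the asymptotic envelope than by staying silent. For a clairvoyant adversary, the exact trade-off is \eqref{eq:trade}.

The main results are asymptotic. Algorithm \ref{alg:2} uses exponentially many committees and a doubly exponential schedule, so it establishes the optimal constant without being a practical design. Finding a local update rule with a short transient remains open. For vector data our bounds are coordinatewise, and the exact trade-off in the Euclidean norm is also open.

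\begin{thebibliography}{99}
\bibitem{yao} T. Yao and S. Sundaram. Robust online and distributed mean estimation under adversarial data corruption. arXiv:2209.09624, 2022.
\bibitem{lugosi} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49(1):393--410, 2021.
\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE J. Sel. Areas Commun.}, 31(4):766--781, 2013.
\bibitem{mitra} A. Mitra, J. A. Richards, and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience. \emph{IEEE Trans. Autom. Control}, 66(9):4084--4100, 2021.
\bibitem{chen} Y. Chen, S. Kar, and J. M. F. Moura. Resilient distributed parameter estimation with heterogeneous data. \emph{IEEE Trans. Signal Process.}, 67(19), 2019.
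\bibitem{bakshi} M. Bakshi, S. Ghasvarianjahromi, Y. Yakimenka, A. Beemer, O. Kosut, and J. Kliewer. VALID: a validated algorithm for learning in decentralized networks with possible adversarial presence. arXiv:2405.07316, 2024.
\bibitem{huang} R. Huang, C. Liu, and Y. Shi. Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds. arXiv:2605.11357, 2026.
\bibitem{li} J. Li, W. Abbas, and X. Koutsoukos. Byzantine resilient distributed multi-task learning. In \emph{NeurIPS}, 2020.
\bibitem{liu} W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{ICML}, 2018.
\bibitem{tu} J. Tu, W. Liu, X. Mao, and X. Chen. Variance reduced median-of-means estimator for Byzantine-robust distributed inference. arXiv:2103.02860, 2021.
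\bibitem{ren} X. Ren, Y. Mo, J. Chen, and K. H. Johansson. Secure state estimation with Byzantine sensors: A probabilistic approach. arXiv:1903.05698, 2019.
\bibitem{gold} E. M. Gold. Language identification in the limit. \emph{Inform. Control}, 10(5):447--474, 1967.
\bibitem{cover} T. M. Cover. On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.}, 1(5):862--871, 1973.
\bibitem{dembo} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22(1):106--117, 1994.
\bibitem{dispute} Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt. Efficient multi-party computation with dispute control. In \emph{TCC}, 2006.
\bibitem{darling} D. A. Darling and H. Robbins. Confidence sequences for mean, variance, and median. \emph{Proc. Natl. Acad. Sci.}, 58(1):66--68, 1967.
\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49(2):1055--1080, 2021.
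\bibitem{lepski} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3):454--466, 1991.
\bibitem{marzullo} K. Marzullo. Tolerating failures of continuous-valued sensors. \emph{ACM Trans. Comput. Syst.}, 8(4):284--304, 1990.
\bibitem{flm} M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distrib. Comput.}, 1:26--39, 1986.
\bibitem{hartman} P. Hartman and A. Wintner. On the law of the iterated logarithm. \emph{Amer. J. Math.}, 63(1):169--176, 1941.
\bibitem{strassen} V. Strassen. An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete}, 3:211--226, 1964.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.}, 2:285--318, 1988.
\end{thebibliography}

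\appendix

\subsection{Proof of Theorem \ref{thm:transfer}}
Borel probability measures on $\mathbb R^{k\times\mathbb N}$, with the product topology, are inner regular by compact sets. Also, $\sup_tt^{1/3}|\bar x_{o,t}-\mu|$ is almost surely finite. For each $n\ge1$ we can therefore choose compact sets $C_{k,n}\subseteq E_k$ and a number $M_n$ such that the following event $\Omega_n$ has probability at least $1-\delta/n$: the centered clean array of every committee $S$ lies in $C_{k(S),n}$, and $|\bar x_{o,t}-\mu|\le M_nt^{-1/3}/3$ for all $o$ and $t$. These choices depend only on the noise law.

Say that $(S,n)$ \emph{survives} at time $t$ if some $(\nu,w)\in\mathbb R\times C_{k(S),n}$ satisfies two conditions: $y_S=\nu+w$ in the first $t$ columns, and $|a_s-\nu|\le M_ns^{-1/3}$ for all $s\le t$. The sets of such $(\nu,w)$ are compact and decrease with $t$. If $(S,n)$ survives forever, they have a common element. Its first component is $\lim_sa_s=\mu$, so $y_S-\mu\in E_{k(S)}$.

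Order the pairs with $k(S)\ge k_0$ by increasing $n$, and for equal $n$ by decreasing size. Select the committee of the first surviving pair, or any committee if there is none. On $\Omega_n$, Lemma \ref{lem:anchor} shows that $(\mathcal H,n)$ survives forever. It has finitely many predecessors, so the selection settles on a pair that survives forever. Since $\mathbb P(\bigcup_n\Omega_n)=1$, the first statement follows. On $\Omega_1$, the final pair comes no later than $(\mathcal H,1)$, so its size is at least $h$.

\subsection{Proof of Theorem \ref{thm:finite}}
At time $1$, start one trial for every committee of size $k$. Use claims of radius $b(kt)$ around the reports, and replace the radius $s^{-1/3}$ in the records by $b(s)$, with $a_s=\bar x_{i,s}$. Output a median of the reports of the running trials, or $a_t$ if there are none.

Fix a committee of size $k$ inside $\mathcal H$. With probability at least $1-2\delta$, all its claims contain $\mu$ and $|a_t-\mu|\le b(t)$ for all $t$. On this event its trial never ends. Suppose the stated bound fails at time $s$. Then at least half of the running trials have claims at distance more than $2b(\theta s)$ from $\mu$. The interval around $a_{\theta s}$ lies within $2b(\theta s)$ of $\mu$, so these trials end by time $\theta s$. There are at most $2^{m-1}$ trials and one always remains, so their number can halve at most $m-1$ times. Covering the failure times greedily by intervals $[s,\theta s)$ completes the proof.

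\subsection{Proof of Theorem \ref{thm:lower}}
All three parts follow from one two-point argument, repeated across time scales. Draw $\mu\sim N(0,1)$ and, given $\mu$, let $x$ consist of $N$ independent $N(\mu,1)$ streams. Partition the streams into $\mathcal C,\mathcal D_+,\mathcal D_-$, where $|\mathcal C|=k\ge1$ and the other two sets may be empty. Fix $0<\beta<k^{-1/2}$. For $n\ge3$, put $t_n=n!$, $\phi_n=\psi_{t_n}$ and $d_n=\beta\phi_n$. \emph{Window} $n$ is $(t_{n-1},t_n]$. Let $x^{n,\pm}$ be the array obtained by adding $\pm2d_n$ to the streams of $\mathcal D_\pm$ in window $n$.

\begin{lemma}\label{lem:two}
Let $\gamma\in\mathbb R$, let $\epsilon>0$, and let $F_n$ be any measurable function of the first $t_n$ columns of an array. Almost surely, for infinitely many $n$, at least one of the following holds:
\begin{align}
F_n(x^{n,+})-\mu&\ge(\beta+\gamma-\epsilon)\phi_n,\label{eq:plus}\\
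\mu-F_n(x^{n,-})&\ge(\beta-\gamma-\epsilon)\phi_n.\label{eq:minus}
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal A_n$ be generated by the first $t_n$ columns of $x$. The posterior of $\mu$ given $\mathcal A_n$ is Gaussian, with mean $\bar\mu_n$ and variance $1/(1+Nt_n)$.

Condition on $\mathcal A_{n-1}$ and define a law $Q$ for a pair $(\nu,y)$. Draw $\nu$ from the posterior, and let $y$ agree with $x$ before window $n$. In the window, let the entries of $y$ have independent standard Gaussian noise around $\nu$ on $\mathcal C$ and around $\nu\pm d_n$ on $\mathcal D_\pm$. One of the events $\{F_n(y)\ge\nu+\gamma\phi_n\}$ and $\{F_n(y)\le\nu+\gamma\phi_n\}$ has $Q$-probability at least $1/2$.

Let $P_\pm$ be the conditional law of $(\mu\pm d_n,x^{n,\pm})$, restricted to the first $t_n$ columns. Use $\nu$ and the noise entries above as coordinates. Then $P_\pm$ is obtained from $Q$ by shifting $\nu$ by $\pm d_n$ and each noise entry of $\mathcal C$ by $\mp d_n$. The squared Mahalanobis length of this shift is
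\begin{align*}
\Lambda_n^2&=d_n^2\big(1+Nt_{n-1}+k(t_n-t_{n-1})\big)\\
&=(2k\beta^2+o(1))\ln n .
\end{align*}
By the Neyman--Pearson lemma, an event of $Q$-probability at least $1/2$ has $P_\pm$-probability at least $\Phi(-\Lambda_n)=n^{-k\beta^2+o(1)}$, where $\Phi$ is the standard normal distribution function. Hence, given $\mathcal A_{n-1}$, the probability that \eqref{eq:plus} or \eqref{eq:minus} holds with $\epsilon=0$ is at least $\Phi(-\Lambda_n)$.

Let $G_n\in\mathcal A_{n+1}$ be the event that \eqref{eq:plus} or \eqref{eq:minus} holds with $\bar\mu_{n+1}$ in place of $\mu$ and $\epsilon/2$ in place of $\epsilon$. The difference $\mu-\bar\mu_{n+1}$ is Gaussian and independent of $\mathcal A_{n+1}$, and
\[e_n=\mathbb P\big(|\mu-\bar\mu_{n+1}|>\epsilon\phi_n/2\big)\le2e^{-\epsilon^2\phi_n^2t_{n+1}/8}\]
is summable. Thus $\mathbb P(G_n\mid\mathcal A_{n-1})\ge\Phi(-\Lambda_n)-e_n$. Since $k\beta^2<1$, these probabilities have an infinite sum over even $n$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $G_n$ occur. Finally, $|\mu-\bar\mu_{n+1}|\le\epsilon\phi_n/2$ for all large $n$.
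\end{proof}

By Fubini's theorem, the conclusion holds almost surely for almost every fixed $\mu$. In each part below we let $\beta\uparrow k^{-1/2}$ and $\epsilon\downarrow0$ along sequences.

\emph{Part 1.} If $\mathcal B$ is silent, the output of $i$ is a function of the $h$ streams in $\mathcal H$. Apply the lemma to these streams, with $\mathcal D_\pm=\emptyset$ and $\gamma=0$.

\emph{Part 2.} Corrupted agents may behave correctly, so no value below $\kappa$ is guaranteed. It remains to exclude values below $2h^{-1/2}-\kappa$ when $\kappa$ is finite.

Let $F_n(y)$ be the output of $i$ at time $t_n$ when all agents follow the algorithm on the data array $y$. Every link leaving $\mathcal H$ ends in $\mathcal B$. By simulating the network outside $\mathcal H$, the adversary can produce the outputs $F_n(y)$ for any $y$ that agrees with $x$ on $\mathcal H$. Take $\mathcal C=\mathcal H\cap\mathcal O$, $\mathcal D_+=\mathcal O\setminus\mathcal H$, $\mathcal D_-=\emptyset$ and $\gamma=\beta-\kappa-2\epsilon$.

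For a set $U$ of windows, let $x^U$ be $x$ with the $+$ shift applied in each window of $U$. If $U$ is finite, the laws of $x^U$ and $x$ given $\mu$ are mutually absolutely continuous. By the definition of $\kappa$, the inequality $\mu-F_n(x^U)\ge(\kappa+\epsilon)\phi_n$ then holds only finitely often. Apply Lemma \ref{lem:two} to the functions $x\mapsto F_n(x^U)$. Alternative \eqref{eq:minus} is eventually excluded, so for infinitely many $n$,
\begin{equation}\label{eq:chain}
F_n(x^{U\cup\{n\}})-\mu\ge(2\beta-\kappa-3\epsilon)\phi_n .
\end{equation}
This holds almost surely for all finite $U$ at once, as there are countably many.

The clairvoyant adversary starts from $U=\emptyset$ and repeatedly adds the first window later than all those in $U$ that satisfies \eqref{eq:chain}. It attacks in the resulting infinite set of windows. Later shifts do not change earlier outputs, so $L_i\ge2\beta-\kappa-3\epsilon$.

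\emph{Part 3.} Take $i\in\mathcal C$, $|\mathcal C|=k$, $|\mathcal D_\pm|\le f$ and $\gamma=0$, with $F_n$ as in part 2.

In case (a), Lemma \ref{lem:two} shows that for some $\mu$, one fixed alternative occurs infinitely often with probability at least $1/2$. Suppose it is \eqref{eq:plus}; the other case is symmetric. In each window $n$, the adversary applies the $+$ shift to $\mathcal D_+$, and also subtracts from the first sample of each of these streams the total previously added to that stream. This attack is online. At time $t_n$ all running means equal those of $x^{n,+}$, so $L_i\ge\beta-\epsilon$ with probability at least $1/2$.

In case (b), let $U$ range over finite sets of windows, each carrying a sign, and apply the lemma to $x\mapsto F_n(x^U)$. Almost surely, every such $U$ can be extended by an arbitrarily late signed window in which the error is at least $(\beta-\epsilon)\phi_n$. The recursion of part 2 gives $L_i\ge\beta-\epsilon$. Each chosen window alters only $\mathcal D_+$ or only $\mathcal D_-$, and the gaps between the windows can be made as long as required.

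\end{document}
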